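# THE LIMITS OF CONVEX LOSSES FOR RECOVERING RANK AXES UNDER UNKNOWN MONOTONE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank axis is a direction in an embedding space whose projections order items by an attribute. It can be estimated by maximizing Spearman correlation, which is a nonconvex problem. We ask when a convex loss can replace this objective. We allow every real-valued loss that is convex in the list of scores and sees the embeddings only through those scores. It may be minimized on the unit sphere, freely, or with a convex norm penalty. For every $\varepsilon>0$ we construct four distributions of planar embeddings with monotone, non-additive noise. Each has a rank axis of Spearman correlation at least $1-\varepsilon$. For every sample size and every such loss, under one of the four, the loss is minimized at correlation at most $\varepsilon$ with probability at least $c(\varepsilon)>0$. Conversely, for bounded embeddings with continuously distributed projections, we give a convex loss built from shrunken permutahedra that is consistent over any given family of noise models ordered by informativeness. For two-level attributes with a fixed class balance, the results match: a consistent convex loss exists if and only if the optimal ROC curves of the family are nested.

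## 1 INTRODUCTION

Pretrained visual embeddings often contain directions along which age, crowd size or image quality increases (Sonthalia et al., 2025). Such a *rank axis* is an ordinal object. Its definition fixes neither the scale of the attribute nor the way in which annotations are corrupted. One would therefore like to estimate it assuming only that a larger projection makes a larger attribute more likely.

Anonymous (2027) compares two estimators based on differentiable ranking. A Spearman-type loss is consistent under additive Gaussian noise, but it is nonconvex. A Fenchel–Young loss is convex in the scores and consistent without noise, but an example shows that noise can make it prefer a wrong axis. That example leaves the cause of the failure open. It could be the regularizer, the sphere constraint, the choice of permutahedron, or convexity itself. This leads to our question. *For which families of noise models does some convex loss recover the rank axis?*

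The class of candidates is large. A listwise loss can couple all items, treat every position differently, and change with the sample size. It need not have a population limit, so comparing population criteria cannot settle the question. We argue directly at finite sample size.

We make three contributions. (i) We show that no convex loss of the scores is consistent under two monotone noise models that *cross*, meaning that each is strictly more informative than the other at some threshold. Rare under-reporting and rare over-reporting cross. With probability bounded away from zero, they reduce a nearly perfect correlation to nearly zero (Section 3.2). (ii) We construct a convex, rank-only loss that is consistent over any given totally ordered family of noise models, for bounded embeddings with continuously distributed projections. A linear program gives its global minimizer (Sections 3.1 and 3.3). (iii) We prove that a total order is also necessary for two-level attributes with a fixed class balance. The same holds for tie-free attributes whose conditional mean ranks lie in a common interval of length $1/2$ (Section 3.3).

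Thus any single noise model can be handled by a convex loss. The obstacle is uncertainty between models that are reliable in different parts of the ranking.

## 2 RELATED WORKS

**Rank Axes and Monotone Index Models** Anonymous (2027) builds on the permutahedron operators and Fenchel–Young losses of Blondel et al. (2020a;b). Estimating a direction by maximizing rank correlation goes back to Han (1987) and Cavanagh & Sherman (1998), whose estimators allow unknown monotone noise. Convex or closed-form alternatives require a known link (Auer et al., 1996) or linearity conditions on the covariates (Li & Duan, 1989; Shen et al., 2023). The Isotron (Kalai & Sastry, 2009; Kakade et al., 2011) re-estimates its link as it runs and does not minimize a fixed convex loss. Our lower bounds do not apply to such procedures, and they are not computational hardness results.

**Failures of Convex Surrogates** The closest results concern classification. Long & Servedio (2010) show that random label flips defeat every convex potential, although other convex losses tolerate this noise (van Rooyen et al., 2015). Diakonikolas et al. (2019) rule out all convex margin losses under Massart noise, whose rate can depend on the entire feature vector. Both lower bounds treat averages of per-example terms. In ranking, Duchi et al. (2013) and Calauzènes et al. (2012) study calibration with unrestricted scores. Rudin & Wang (2018) give failures of particular pairwise losses, and Mohri & Zhong (2026) rule out regret bounds for pairwise surrogates over equicontinuous classes. Our lower bounds cover arbitrary convex functions of the whole score list. They use distributions fixed before the loss, in which the noise depends only on the true projection and the best possible score is linear.

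**Comparison of Experiments and Mixability** Our order on noise models is in the spirit of Blackwell (1953). The idea that a cycle of comparisons excludes every convex objective comes from revealed preference theory (Afriat, 1967). Lemma 1 is a statement about complete mixability (Wang & Wang, 2011), close to results of Puccetti et al. (2013) and Mao et al. (2019). We include a direct proof of it.

## 3 PROPOSED METHODS

Let $(f_i,a_i)_{i=1}^n$ be i.i.d. copies of an embedding $f\in\mathbb R^d$ and an attribute $a\in\mathbb R$. Let $F$ be the matrix with rows $f_i^\top$. A prime on a random variable denotes an independent copy.

### 3.1 Rank Axis Learning via Convex Losses

Define the population rank and its conditional mean by
$$T:=P(a'<a\mid a)+\tfrac12P(a'=a\mid a),\qquad p:=\mathbb E[T\mid f].$$
We measure a score $S$ by
$$\rho(S):=3\,\mathbb E[\operatorname{sign}(S-S')(T-T')]=6\,\mathbb E[\operatorname{sign}(S-S')\,T],$$
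and write $\rho(v):=\rho(v^\top f)$. Without ties, this is the population Spearman correlation. For a two-level attribute it is an increasing affine function of the AUC.

We use two assumptions.

**(A1)** The embedding $f$ is bounded, and $v^\top f$ has a continuous distribution for every $v\ne0$.

**(A2)** For some unit vector $v^*$, the law of $a$ given $f$ depends only on $v^{*\top}f$ and is stochastically increasing in it.

Under (A2), $p$ is a nondecreasing function of $v^{*\top}f$. Hence $v^*$ attains $\rho^*:=3\,\mathbb E|p-p'|$, the largest correlation of any function of $f$. Under (A1), $\rho$ is continuous on the unit sphere by dominated convergence.

A *convex loss* is a Borel function $L_n(s;a_1,\dots,a_n)\in\mathbb R$ that is convex in $s\in\mathbb R^n$. We require no symmetry or smoothness. A *convex objective* has one of the forms
$$J(v)=L_n(Fv;a_1,\dots,a_n)+R_n(\|v\|_2),\quad v\in\mathbb R^d,\tag{1}$$
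$$J(v)=L_n(Fv;a_1,\dots,a_n),\quad v\in\mathbb S^{d-1},\tag{2}$$
where $R_n:[0,\infty)\to\mathbb R$ is convex and nondecreasing, possibly zero. This class contains least squares, RankNet, Ranking SVM, ListNet, ListMLE, and the Fenchel–Young estimator of Anonymous (2027) at every regularization level.

We say that $J$ *fails at level $x$* if some minimizer has $\rho(v)\le x$. When no minimizer exists, we ask instead that some minimizing sequence stay in $\{\rho\le x\}$. A sequence of objectives is *consistent* under a distribution if, for every $x<\rho^*$, the probability of failing at level $x$ tends to zero.

We now define the proposed loss. The *profile* of a distribution is the law $\pi$ of $p$, which has mean $1/2$. Let $Q_\pi$ be its quantile function. Write $\pi\preceq\tilde\pi$ for the convex order, meaning that $\int g\,d\pi\le\int g\,d\tilde\pi$ for every convex $g$. A larger profile corresponds to a more informative embedding. A family $\Pi$ of profiles is a *chain* if any two members are comparable.

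Let $t_i:=(\operatorname{rank}(a_i)-\frac12)/n$, using average ranks for ties. Let $\mathcal P_n(\pi)$ be the convex hull of all permutations of the vector $\big(n\int_{(i-1)/n}^{i/n}Q_\pi\big)_{i\le n}$. Set
$$G_n^\pi(s):=\frac1n\max_{w\in\mathcal P_n(\pi)}\langle s,w-t\rangle,\qquad C_n(s):=\frac1n\big\langle s,t-\tfrac12\mathbf 1\big\rangle .$$
For uniform $\pi$, $G_n^\pi$ is the unregularized Fenchel–Young ranking loss up to scale. The uniform law is the profile of a noise-free, tie-free attribute. Under noise we use the smaller permutahedron generated by the conditional mean ranks.

Given a chain $\Pi$, let $\pi_j$ be the member of its weak closure with the smallest variance that is at least $j/n$. Let $r\le n/4$ be the last index for which such a member exists. The loss is
$$L_n^\Pi(s):=\big(1-C_n(s)\big)_++\sum_{j=0}^{r}n^{-(j+1)}\big(G_n^{\pi_j}(s)-n^{-1/4}\big)_+ .\tag{3}$$
The first term fixes the scale. The decreasing weights give priority to less informative profiles. The loss is convex and piecewise linear, so minimizing it over $v\in\mathbb R^d$ is a linear program.

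### 3.2 Inconsistency

A *channel* $A$ is a joint law of $U\sim\mathrm{Unif}(0,1)$ and a level $y\in\{1,\dots,K\}$ that is stochastically increasing in $U$. We take $K\ge2$, with every level having positive probability. A distribution satisfying (A1)–(A2) *has channel $A$* if $(U,\lfloor a\rfloor)\sim A$, where $U$ is the quantile rank of $v^{*\top}f$. We use either $a=y$ or the tie-free attribute $a=y+\omega$, with $\omega\sim\mathrm{Unif}[0,1)$ independent of everything else.

Define
$$\mathcal Z(A):=\Big\{\big(\mathbb E_A[\varphi(U)\mid y=j]\big)_{j\le K}\ :\ \varphi:(0,1)\to[0,1]\text{ measurable}\Big\}.$$
This subset of $[0,1]^K$ is convex and invariant under $q\mapsto\mathbf 1-q$. Let $r_A(\tau)$ be its point for the threshold test $\varphi=\mathbf 1\{U>\tau\}$. For $K=2$, these points form the ROC curve.

Two channels with the same law of $y$ *cross* if, for some $\tau_A,\tau_B\in(0,1)$,
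$$r_A(\tau_A)\in\operatorname{int}\mathcal Z(B)\qquad\text{and}\qquad r_B(\tau_B)\in\operatorname{int}\mathcal Z(A).\tag{4}$$

**Theorem 1** (Inconsistency under crossing channels)**.** *Let $A$ and $B$ cross, and fix either form of the attribute. There exist $c,\Delta>0$ and four distributions with $d=2$ that satisfy (A1)–(A2), two with channel $A$ and two with channel $B$, such that the following holds. For every $n$ and every convex objective, under at least one of the four, the objective fails at level $\rho^*-\Delta$ with probability at least $c$. For objectives of the form (1), two of the distributions suffice.*

The loss may be designed with full knowledge of these distributions. In the proof, each distribution has one nuisance feature. The nuisance feature of either channel is an exact average of true-axis scores of the other, plus a small multiple of the other's nuisance feature. By convexity, success forces the second nuisance feature to have a smaller loss than the first. After two such steps, we obtain a strict inequality between exchangeable variables, which holds at most half of the time.

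The next example shows how large the gap can be.

**Example 1** (Under-reporting and over-reporting)**.** *Let $\xi$ be independent of $U$. With probability $1-1/K$ it equals $K$, and otherwise it is uniform on $\{1,\dots,K\}$. Let the true level $\ell$ be the nondecreasing function of $U$ with*
$$P(\ell\ge j)=\frac{S_j}{1-1/K+S_j/K},\qquad S_j:=\frac{K-j+1}{K}.$$
*Channel $A$ reports $y=\min(\ell,\xi)$. Channel $B$ is its mirror image under $(U,\ell,y)\mapsto(1-U,\,K+1-\ell,\,K+1-y)$. In both, $y$ is uniform and differs from $\ell$ with probability at most $1/K$.*

**Theorem 2** (Failure at chance level)**.** *For every $\varepsilon>0$ there exist $c(\varepsilon)>0$ and four distributions with $d=2$ and tie-free attributes that satisfy (A1)–(A2) and $\rho^*\ge1-\varepsilon$, such that the following holds. For every $n$ and every convex objective, under at least one of the four, the objective fails at level $\varepsilon$ with probability at least $c(\varepsilon)$.*

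The constant $c(\varepsilon)$ is small, but its size is immaterial for estimators that converge. Suppose that under each of the four distributions the minimizer is unique with probability tending to one, and that its direction converges in probability to a constant. One of the distributions causes failure for infinitely many $n$. By continuity of $\rho$, its limiting direction has correlation at most $\varepsilon$.

Section A.2 contains the proofs of Theorems 1 and 2.

### 3.3 Consistency

**Theorem 3** (Consistency over a chain)**.** *Let $\Pi$ be a chain of profiles. The objective $L_n^\Pi(Fv)$, $v\in\mathbb R^d$, always has a minimizer. It is consistent under every distribution that satisfies (A1)–(A2) and has its profile in $\Pi$. If $v^*$ is the only maximizer of $\rho$ on the sphere, any minimizers satisfy $\hat v_n/\|\hat v_n\|_2\to v^*$ in probability.*

The embedding distribution need not be elliptical, and the member of the chain need not be known. We give three examples.

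- If a strictly increasing function of the projection is replaced by an independent copy at an unknown rate $\delta$, then $p=(1-\delta)U+\delta/2$. These profiles form a chain.
- If the projection and the attribute have a Gaussian copula with unknown correlation $\varrho\ge0$, then $p=\Phi\big(\varrho\,\Phi^{-1}(U)/\sqrt{2-\varrho^2}\big)$. These profiles form a chain, because they are symmetric about $1/2$ and $|p-1/2|$ increases with $\varrho$.
- A single profile is a chain. Each channel of Example 1 alone therefore admits a consistent convex loss.

**Theorem 4** (Characterization)**.** *Fix $x_0\in(0,\frac12)$, and let $\Pi$ be a nonempty family of laws on $[x_0,x_0+\frac12]$ with mean $\frac12$. The following are equivalent.*

*(a) $\Pi$ is a chain.*

*(b) Some sequence of convex objectives is consistent under every distribution that satisfies (A1)–(A2) and has its profile in $\Pi$.*

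*(c) Statement (b) holds when restricted to $d=2$ and $a\in\{1,2\}$ with $P(a=1)=2x_0$.*

*(d) Statement (b) holds when restricted to $d=2$ and tie-free $a$.*

In the two-level setting (c), the support restriction holds automatically, and (a) says that the ROC curves of the true axes are nested. In particular, no convex objective is consistent for all models $y=1+\mathbf 1\{H(v^{*\top}f)+\xi>0\}$ with standard Gaussian $\xi$ and unknown nondecreasing $H$. Indeed, these models realize every profile supported in $(x_0,x_0+\frac12)$.

Section A.3 contains the proofs of Theorems 3 and 4.

## 4 CONCLUSION

Under unknown monotone noise, no convex loss of the scores recovers the rank axis in general, whether it is minimized freely, with a norm penalty, or on the sphere. When the possible profiles form a known chain, shrinking the permutahedron gives consistency and global optimality together. For two-level attributes with a fixed class balance, this construction succeeds whenever any convex objective does.

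Our results have limits. The lower bounds use two-scale embeddings and give a small failure probability. They do not cover losses that are adapted to the embeddings, for example by validation. They make no claim about continuous attributes with additive noise. For three or more levels, we have a sufficient condition and a necessary condition, but no equivalence. Finally, Theorem 3 gives no rate, the weights in (3) are poorly scaled for numerical use, and we report no experiments.

## A APPENDIX

### A.1 Preliminary Technical Lemmas

**Notation** Let $\Lambda_\pi(u):=\int_{1-u}^1Q_\pi$ and $W_1(\pi,\tilde\pi):=\int_0^1|Q_\pi-Q_{\tilde\pi}|$. We use three standard facts.

- **(F1)** For laws on $[0,1]$ with equal means, $\pi\preceq\tilde\pi$ if and only if $\Lambda_\pi\le\Lambda_{\tilde\pi}$. In that case there are $X\sim\pi$ and $\tilde X\sim\tilde\pi$ with $\mathbb E[\tilde X\mid X]=X$ (Strassen, 1965). Consequently $W_1(\pi,\tilde\pi)^2\le\operatorname{Var}\tilde\pi-\operatorname{Var}\pi$.
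- **(F2)** For bounded $X,Y$, we have $\mathbb E[XY]\le\int_0^1Q_XQ_Y$. Equality holds if and only if $(X-X')(Y-Y')\ge0$ almost surely (Dhaene et al., 2002).
- **(F3)** A finite convex function on $\mathbb R^d$ that is nonincreasing along one ray is nonincreasing along every ray with the same direction (Rockafellar, 1970, Theorem 8.6).

**Lemma 1** (Constant sums)**.** *Let $\nu$ be a law on an interval of length at most $2$. Suppose that $\nu\ge\delta\,\mathrm{Unif}(I)$ for some $\delta>0$ and some interval $I$. Let $k:=\lceil4/|I|\rceil$. For every integer $m>4k/\delta$, there are $m$ random variables, each with law $\nu$, whose average equals the mean of $\nu$ almost surely.*

*Proof.* Translate so that $I$ is centered at $0$.

(Step 1: Absorbing a small error) Let $E$ have mean zero and $|E|\le|I|/2$. We construct $V_1,\dots,V_4$ whose sum has the law of $E$ and whose four marginal laws average to $\mathrm{Unif}(I)$. The law of $E$ is a mixture of mean-zero laws with at most two atoms, so it suffices to treat those. If $E=0$, take $V_1=-V_2=V_3=-V_4$ uniform on $I$.

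Otherwise $E$ equals $x-g$ with probability $x/g$ and $x$ with the remaining probability, where $0<x<g\le|I|$. Let $I_0$ be the centered interval of length $g\lfloor|I|/g\rfloor\ge|I|/2$, and divide it into cells of length $g$. Let $M$ be the center of a uniformly chosen cell, and let $W\sim\mathrm{Unif}[0,g)$ be independent of $M$. Set
$$V_1:=M-\tfrac g2+W,\qquad V_2:=-M-\tfrac g2+\big((x-W)\bmod g\big).$$
Both are uniform on $I_0$. Their sum is $x-g$ if $W\le x$, and $x$ otherwise. Finally, let $V_3=-V_4$ have the symmetric probability law $2\,\mathrm{Unif}(I)-\mathrm{Unif}(I_0)$.

(Step 2: Stratification) Let $m_0:=m-4k$ and $\nu_0:=(m\nu-4k\,\mathrm{Unif}(I))/m_0$, which is a probability law. For $W_0\sim\mathrm{Unif}(0,1)$, put $X_i:=Q_{\nu_0}((i-1+W_0)/m_0)$ for $i\le m_0$. Their marginal laws average to $\nu_0$.

By telescoping, $\sum_iX_i$ varies by at most $2$ as $W_0$ varies. Hence $E:=(\mathbb E\sum_iX_i-\sum_iX_i)/k$ satisfies the conditions of Step 1. Draw $(V_1,\dots,V_4)$ conditionally on its sum being $E$, and append $k$ identical copies of it to the $X_i$. The resulting $m$ variables have a constant sum, and their marginal laws average to $\nu$. A uniformly random permutation of them completes the proof. □

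For the next lemma, fix $n$, the attribute values and a convex objective. Write $\psi:=L_n(\cdot\,;a_1,\dots,a_n)$ and $R:=R_n$. For $z\in\mathbb R^n$ and the form (1), define
$$j_z(c):=\psi(cz)+R(c),\qquad V(z):=\inf_{c\ge0}j_z(c),\qquad\Psi(z):=V(z)+\big(\dot j_z\big)_+,$$
where $\dot j_z$ is the right derivative of $j_z$ at $0$. For the form (2), define $V(z):=\Psi(z):=\psi(z)$.

**Lemma 2** (Descent)**.** *Let $0<\gamma\le1/4$ and $z^+=\gamma z+\frac1m\sum_{l=1}^ms^l$, where $z,s^l\in\mathbb R^n$. Let $J_{l,\lambda}$ be the objective for the feature matrix with columns $\lambda s^l$ and $z$. Suppose that for every $l$ and every $\lambda\in\{1,2\}$ there is a feasible $(\alpha,\beta)$ with*
$$\alpha>0,\qquad|\beta|\le\gamma\lambda\alpha/2,\qquad J_{l,\lambda}(\alpha,\beta)<V(z).\tag{5}$$
*Then $\Psi(z^+)<\Psi(z)$. For the form (1), only $\lambda=1$ is needed.*

*Proof.* Fix $\lambda$, and let $v_l=(\alpha_l,\beta_l)$ satisfy (5). Put
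$$x_l:=\lambda\alpha_ls^l+\beta_lz,\qquad\theta_l:=\frac1{m\lambda\alpha_l},\qquad\theta_0:=\gamma-\sum_l\theta_l\beta_l,$$
where sums run over $1\le l\le m$. Then $\sum_l\theta_l|\beta_l|\le\gamma/2$, so
$$z^+=\sum_l\theta_lx_l+\theta_0z,\qquad\gamma/2\le\theta_0\le3\gamma/2.\tag{6}$$

(Case 1: The form (2)) Let $\Theta:=\theta_0+\sum_l\theta_l$. Convexity gives $\psi(z^+/\Theta)<\psi(z)$. For $\lambda=1$, the bound $\alpha_l\le1$ gives $\Theta\ge1$. For $\lambda=2$, the bound $1\le\alpha_l+|\beta_l|$ gives $\Theta\le\frac12+2\gamma\le1$. So $z^+$ lies between two points at which $\psi<\psi(z)$, and the claim follows.

For the form (1), take $\lambda=1$, so that $\sum_l\theta_l\|v_l\|_2\ge1$. Let $J_0:=\psi(0)+R(0)$.

(Case 2: The form (1) with $\dot j_z\ge0$) Here $V(z)=J_0$. Let $D$ be the directional derivative of $\psi$ at $0$, which is sublinear. Let $\dot R\ge0$ be the right derivative of $R$ at $0$. By convexity and (5), $D(x_l)+\dot R\|v_l\|_2<0$. Thus (6) gives
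$$\dot j_{z^+}=D(z^+)+\dot R\le\sum_l\theta_l\big(D(x_l)+\dot R\|v_l\|_2\big)+\theta_0D(z)<\theta_0\dot j_z\le\dot j_z .$$
If $\dot j_{z^+}\ge0$, then $\Psi(z^+)=J_0+\dot j_{z^+}<\Psi(z)$. Otherwise $\Psi(z^+)<J_0\le\Psi(z)$.

(Case 3: The form (1) with $\dot j_z<0$) Here $\Psi(z)=V(z)<J_0$, and $g:=V(z)-\max_lJ_{l,1}(v_l)>0$. Choose $c_k>0$ with $j_z(c_k)\to V(z)$. By continuity of $j_z$ at $0$, the $c_k$ are bounded away from $0$. Set
$$c:=\Big(\sum_l\theta_l+\theta_0/c_k\Big)^{-1},\qquad w_l:=c\,\theta_l,\qquad w_0:=c\,\theta_0/c_k .$$
These weights sum to one. Moreover, $cz^+=\sum_lw_lx_l+w_0c_kz$ and $c\le\sum_lw_l\|v_l\|_2+w_0c_k$. Since $\psi$ is convex and $R$ is convex and nondecreasing,
$$j_{z^+}(c)\le\sum_lw_lJ_{l,1}(v_l)+w_0\,j_z(c_k)\le j_z(c_k)-(1-w_0)g .$$
The factor $1-w_0$ is bounded away from $0$ as $k\to\infty$. Hence $V(z^+)<V(z)<J_0$. This forces $\dot j_{z^+}<0$, so $\Psi(z^+)=V(z^+)<\Psi(z)$. □

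### A.2 Inconsistency Proofs

**Proof of Theorem 1**

*Proof.* Write $r_A:=r_A(\tau_A)$ and $r_B:=r_B(\tau_B)$. By (4), all their coordinates lie in $(0,1)$. Throughout, $\gamma\in(0,1/20]$ is sufficiently small.

(Step 1: The distributions) For $C\in\{A,B\}$, draw $(U,y)\sim C$ and put
$$b:=\mathbf 1\{U>\tau_C\},\qquad s:=\frac{b+\gamma^3U-4\gamma}{1-7\gamma}.$$
The score $s$ is strictly increasing in $U$, and its range lies in an interval of length at most $2$. Let $e_C:=(\mathbb E_C[s\mid y=j])_{j\le K}$. Define $q_A,q_B\in\mathbb R^K$ as the solution of
$$q_B=\gamma q_A+e_A,\qquad q_A=\gamma q_B+e_B.\tag{7}$$
As $\gamma\to0$, we have $q_A\to r_B$ and $q_B\to r_A$. By (4), there is $\zeta\in(0,\frac12)$, independent of $\gamma$, such that $(q_C-\zeta\mathbf 1)/(1-2\zeta)\in\mathcal Z(C)$ for all small $\gamma$. So there is a function $\varphi_C$ with values in $[\zeta,1-\zeta]$ and $\mathbb E_C[\varphi_C(U)\mid y=j]=q_C(j)$ for every $j$.

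Given $(U,y)$, draw $Z\sim\mathrm{Bernoulli}(\varphi_C(U))$. Draw $N\sim\mathrm{Unif}[-1,1]$ independently, and set
$$h:=Z+\gamma N,\qquad f:=(\lambda s,\,h),\qquad\lambda\in\{1,2\}.$$
Let $P_{C,\lambda}$ be the law of $(f,a)$. The embedding is bounded and has a density, so (A1) holds. Given $U$, the feature $h$ is independent of $a$. Hence (A2) holds with $v^*=(1,0)$, and the channel is $C$. Note that $h$ determines $(Z,N)$.

(Step 2: Good directions are close to the axis) Define
$$D_C:=3\,\mathbb E\big[|p-p'|\,\mathbf 1\{(b,Z)\ne(b',Z')\}\big],\qquad x_C:=D_C+24\gamma .$$
We have $\mathbb E[T\mid b,Z,N]=\mathbb E[p\mid b,Z]$, which takes the same value for two items with the same $(b,Z)$. By Jensen's inequality, every function $W$ of $(b,Z,N)$ therefore satisfies
$$3\,\mathbb E\big|\mathbb E[T\mid W]-\mathbb E[T'\mid W']\big|\le D_C.\tag{8}$$
We claim that under $P_{C,\lambda}$,
$$\rho(\alpha,\beta)>x_C\quad\Longrightarrow\quad\alpha>0\ \text{ and }\ |\beta|\le\gamma\lambda\alpha/2.\tag{9}$$

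Let $S:=\alpha\lambda s+\beta h$, and suppose first that $\alpha\le0$. Given $h$ and $S'$, the function $\operatorname{sign}(S-S')$ is nonincreasing in $U$, while $p$ is nondecreasing in $U$. Their conditional covariance is thus nonpositive. Together with (8), this gives
$$\rho(S)\le6\,\mathbb E\big[\operatorname{sign}(S-S')\,\mathbb E[T\mid h]\big]=3\,\mathbb E\big[\operatorname{sign}(S-S')\big(\mathbb E[T\mid h]-\mathbb E[T'\mid h']\big)\big]\le D_C .$$

Suppose next that $\alpha>0$ and $|\beta|>\gamma\lambda\alpha/2$. Let $\tilde S:=S-\alpha\lambda\gamma^3U/(1-7\gamma)$. This is a function of $(b,Z,N)$, so $\rho(\tilde S)\le D_C$ by (8). The signs of $S-S'$ and $\tilde S-\tilde S'$ can differ only when $|\tilde S-\tilde S'|\le2\alpha\lambda\gamma^3$. Given everything except $N$, the variable $\tilde S$ is uniform on an interval of length $2|\beta|\gamma>\alpha\lambda\gamma^2$. The signs therefore differ with probability at most $4\gamma$, and $\rho(S)\le D_C+24\gamma$. This proves (9).

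Now take a sample from $P_{C,\lambda}$, and let $z\in\mathbb R^n$ be its second feature column. We show that if the objective does not fail at level $x_C$, then some point satisfies (5). By (9), it suffices to find $v$ with $\rho(v)>x_C$ and $J(v)<V(z)$. Also by (9), every point $(0,c)$ has $\rho\le x_C$.

- For the form (2), take any minimizer. The point $(0,1)$ is not one.
- For the form (1) without a minimizer, we have $\inf J<\inf_{\rho\le x_C}J\le V(z)$. Take a point whose value is below the middle term.
- For the form (1) with a minimizer $v$, suppose that $V(z)=J(v)$. No point $(0,c)$ is a minimizer, so the convex function $j_z$ does not attain its infimum and is nonincreasing. By (F3), $v+(0,c)$ is a minimizer for all $c\ge0$. For large $c$ it has $\rho\le x_C$ by (9), a contradiction.

(Step 3: Passing from one nuisance feature to the other) Let $(y,Z,N)$ have its law under channel $A$. Using fresh randomness, draw $Z^+\in\{0,1\}$ with
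$$P(Z^+=1\mid y,Z,N)=\gamma Z+\mathbb E_A[s\mid y,Z].\tag{10}$$
This is a valid probability for small $\gamma$. Indeed, $|s-b|=O(\gamma)$, while
$$P_A(b=1\mid y,Z)\ge\zeta\,r_A(y),\qquad P_A(b=0\mid y,Z)\ge\zeta\,(1-r_A(y)),$$
where $r_A(y)$ denotes the $y$-th coordinate of $r_A$.

Independently, let $N^+$ equal $N$ with probability $\gamma$, and otherwise let it be a fresh uniform variable on $[-1,1]$. Put $h^+:=Z^++\gamma N^+$. By (7), $P(Z^+=1\mid y)=q_B(y)$. Also, $N^+$ is uniform and independent of $(y,Z^+)$. So $(y,h^+)$ has the law of $(y,h)$ under channel $B$.

Let $X:=h^+-\gamma h$. By (10) and $\mathbb E[N^+\mid N]=\gamma N$,
$$\mathbb E[X\mid y,Z,N]=\mathbb E_A[s\mid y,Z],\qquad-3\gamma\le X\le1+2\gamma.\tag{11}$$
For $i\in\{0,1\}$, let $\nu^i$ be the law of $s$ given $(y,Z)$ and $b=i$ under channel $A$, and let $\mu^i$ be its mean. Then $\mu^0\le-3.5\gamma$, $\mu^1\ge1+3\gamma$ and $\mu^1-\mu^0\le2$. Hence
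$$Y:=\frac{X-\mu^0}{\mu^1-\mu^0}\in\Big[\frac\gamma4,\ 1-\frac\gamma4\Big],$$
and the law $\nu_Y:=Y\nu^1+(1-Y)\nu^0$ has mean $X$.

We check the hypothesis of Lemma 1. The function $u\mapsto P_A(y=j\mid U=u)$ is a difference of monotone functions and has positive integral. It is therefore bounded below by a positive constant on some interval that avoids $\tau_A$, and $s$ is affine in $U$ on that interval. The density of $U$ given $y=j$ and $Z$ is at least $\zeta$ times this function. Finally, $\nu_Y$ is at least $\gamma/4$ times the law of $s$ given $(y,Z)$. So Lemma 1 applies to $\nu_Y$ with a single $m$ for all values of $(y,Z,Y)$.

Given $(y,h,h^+)$, draw $s^1,\dots,s^m$ with marginal laws $\nu_Y$ and average $X$. The joint law can be chosen measurably in $Y$, since the admissible joint laws form nonempty compact sets with a closed graph. Then
$$h^+=\gamma h+\frac1m\sum_{l=1}^ms^l\quad\text{almost surely}.\tag{12}$$
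By (11), $\mathbb E[Y\mid y,Z,N]=P_A(b=1\mid y,Z)$. Consequently, for each $l$, the triple $(s^l,h,y)$ has exactly the law of $(s,h,y)$ under channel $A$.

The same construction applies with $A$ and $B$ exchanged. We take $m$ large enough for both.

(Step 4: Closing the cycle) Start from $(y,h_0)$ with its law under $A$. Apply Step 3 to obtain $h_1$, and apply it with the channels exchanged to obtain $h_2$. Write $h_k=Z_k+\gamma N_k$. Use the same attribute $a$ throughout.

Given $y$, both $Z_0$ and $Z_2$ are Bernoulli with mean $q_A(y)$. Two binary variables with the same marginal law are exchangeable. The pair $(N_0,N_2)$ is independent of $(a,Z_0,Z_2)$. It is exchangeable too, since its entries coincide with probability $\gamma^2$ and are independent otherwise. Therefore
$$(a,h_0,h_2)\overset d=(a,h_2,h_0).$$

Perform the construction independently for $n$ items, and let $z_0,z_1,z_2\in\mathbb R^n$ collect their values of $h_0,h_1,h_2$. The function $\Psi$ depends on the data only through the attributes. Exchangeability thus gives
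$$P\big(\Psi(z_2)<\Psi(z_0)\big)\le\tfrac12 .$$

The construction also yields $4m$ samples of size $n$, namely $m$ from each $P_{C,\lambda}$. They depend on one another, but the items within each are i.i.d. Suppose that on none of them the objective fails at the corresponding level $x_C$. Then Step 2, (12) and Lemma 2 give $\Psi(z_2)<\Psi(z_1)<\Psi(z_0)$. By the union bound,
$$\max_{C,\lambda}\ P_{C,\lambda}^{\otimes n}\big(J\text{ fails at level }x_C\big)\ge\frac1{8m}.\tag{13}$$
The integer $m$ depends neither on $n$ nor on the objective. For the form (1), only the samples with $\lambda=1$ are used.

(Step 5: The level is below $\rho^*$) We first show that $p$ is not a function of $b$. Suppose that it were under $A$. The map $j\mapsto\mathbb E[T\mid y=j]$ is strictly increasing, so stochastic monotonicity would make the law of $y$ given $U$ constant on each side of $\tau_A$. Then
$$\mathcal Z(A)=\operatorname{conv}\{0,\ \mathbf 1,\ r_A,\ \mathbf 1-r_A\}\subset\mathcal Z(B),$$
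and (4) would put $r_B$ in the interior of $\mathcal Z(B)$.

Let $\bar p$ lie between the values of $p$ on the two sides of $\tau_B$ under $B$. The test $\mathbf 1\{U>\tau_B\}$ maximizes $\mathbb E_B[\varphi(U)(p-\bar p)]$. So $r_B$ maximizes over $\mathcal Z(B)$ the nonzero linear functional
$$q\mapsto\sum_jP(y=j)\big(\mathbb E[T\mid y=j]-\bar p\big)\,q(j),$$
and it cannot be an interior point. The same argument applies with the channels exchanged.

Since $P(Z=Z'\mid U,U')\ge\zeta$, we obtain
$$\rho^*-D_C\ge3\zeta\,\mathbb E\big[|p-p'|\,\mathbf 1\{b=b'\}\big]\ge2\Delta$$
for both channels, with some $\Delta>0$ independent of $\gamma$. Taking $24\gamma\le\Delta$ gives $x_C\le\rho^*-\Delta$. The theorem follows from (13) with $c=1/(8m)$. □

**Proof of Theorem 2**

*Proof.* We use the channels of Example 1 with the tie-free attribute. Under $A$, $P(y\ge j)=P(\ell\ge j)P(\xi\ge j)=S_j$, so $y$ is uniform. Every true level has positive probability.

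(Step 1: The channels cross) Take $0<\kappa<\min\{P_A(\ell=K),P_B(\ell=K)\}$, and set $\tau_A:=1-\kappa$ and $\tau_B:=\kappa$. The $j$-th coordinate of $r_A$ is
$$\kappa K\,P(\xi=j)=\kappa/K+\kappa(K-1)\mathbf 1\{j=K\}.$$
Under $B$ we have $y\ge\ell$, so $\ell=K$ implies $y=K$. Hence the test
$$\varphi:=\frac\kappa K+\Big(1-\frac1K\Big)\frac{\kappa\,\mathbf 1\{\ell=K\}}{P_B(\ell=K)}$$
takes values in $(0,1)$ and produces the point $r_A$ of $\mathcal Z(B)$.

The matrix $\big(P_B(\ell=i\mid y=j)\big)_{j,i}$ is triangular with a positive diagonal. It therefore maps the open cube of tests $\{1,\dots,K\}\to(0,1)$ onto an open set, so $r_A\in\operatorname{int}\mathcal Z(B)$. By mirror symmetry $\mathbf 1-r_B\in\operatorname{int}\mathcal Z(A)$, and hence $r_B\in\operatorname{int}\mathcal Z(A)$.

(Step 2: The true axis is nearly perfect) Under $A$, we have $0\le P(\ell\ge j)-S_j\le1/K$. On the event $y=\ell$, this gives $|U-T|\le2/K$. Since $U$ and $T$ are uniform,
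$$\rho^*=1-6\,\mathbb E(U-T)^2\ge1-6\Big(\frac1K+\frac4{K^2}\Big)\ge1-\frac{18}K .$$
The same bound holds under $B$ by symmetry.

(Step 3: The failure level is nearly zero) Under either channel, one value of $b$ has probability $\kappa$. As $\gamma\to0$, $P(Z=1)$ tends to $1-\kappa$ under $A$ and to $\kappa$ under $B$. So for small $\gamma$, one value of $Z$ has probability at most $2\kappa$. Thus
$$x_C\le3\big(P(b\ne b')+P(Z\ne Z')\big)+24\gamma\le18\kappa+24\gamma .$$
Choose $K\ge\max(2,18/\varepsilon)$, then $\kappa$, then $\gamma$, so that $x_C\le\varepsilon$. Inequality (13) completes the proof. □

### A.3 Consistency Proofs

**Proof of Theorem 3**

*Proof.* The objective is a nonnegative polyhedral convex function, so it attains its minimum. Let $\pi\in\Pi$ be the true profile, and let $\|f\|_2\le M$. If $p$ is constant, then $\rho\equiv0$ and there is nothing to prove. Assume that it is not.

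(Step 1: Comparing permutahedra) Let $Q_s$ be the empirical quantile function of $s\in\mathbb R^n$. By the rearrangement inequality,
$$G_n^\pi(s)=\int_0^1Q_sQ_\pi-\frac1n\langle s,t\rangle.\tag{14}$$
The function $Q_s$ is a constant plus a nonnegative combination of indicators of intervals $(1-u,1]$. By (F1), $G_n^\pi(s)$ is therefore nondecreasing in $\pi$ for the convex order. Moreover, $|G_n^\pi(s)-G_n^{\tilde\pi}(s)|\le\|s\|_\infty W_1(\pi,\tilde\pi)$.

The closure of $\Pi$ is a compact chain, and (F1) shows that it is strictly ordered by variance. So the $\pi_j$ are well defined. Let $k:=\lfloor n\operatorname{Var}\pi\rfloor\le r$. Then $\pi_j\preceq\pi$ for all $j\le k$, and $W_1(\pi_k,\pi)\le n^{-1/2}$ by (F1).

(Step 2: The loss on the true axis) Since $\operatorname{Cov}(v^{*\top}f,T)=\operatorname{Cov}(v^{*\top}f,p)>0$, some positive multiple $v^\circ$ of $v^*$ has $\operatorname{Cov}(v^{\circ\top}f,T)=2$. Let $s^\circ:=Fv^\circ$, and let $\hat\pi$ be the empirical law of $p_1,\dots,p_n$. The $p_i$ are ordered like the $s_i^\circ$, so (14) gives
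$$G_n^\pi(s^\circ)=\int_0^1Q_{s^\circ}(Q_\pi-Q_{\hat\pi})+\frac1n\sum_is_i^\circ(p_i-T_i)+\frac1n\sum_is_i^\circ(T_i-t_i).$$
The middle term is an average of bounded i.i.d. variables with mean zero. By the Dvoretzky–Kiefer–Wolfowitz inequality, $W_1(\hat\pi,\pi)$ and $\max_i|T_i-t_i|$ are $O_P(n^{-1/2})$. Hence $G_n^\pi(s^\circ)=O_P(n^{-1/2})$. Also $C_n(s^\circ)\to2$ in probability.

With probability tending to one, the first term of (3) and all terms with $j\le k$ therefore vanish at $s^\circ$. Each remaining $G_n^{\pi_j}(s^\circ)$ is at most $M_0:=M\|v^\circ\|_2$. Thus
$$L_n^\Pi(s^\circ)\le2M_0\,n^{-(k+2)}.$$

(Step 3: Consequences for minimizers) On this event, every minimizer $\hat v$ satisfies
$$C_n(F\hat v)\ge1-2M_0n^{-2},\qquad G_n^{\pi_k}(F\hat v)\le n^{-1/4}+2M_0n^{-1}.$$
Since $C_n(Fv)\le M\|v\|_2/2$, we have $\|\hat v\|_2\ge1/M$ for large $n$. By positive homogeneity and Step 1, the direction $\hat u:=\hat v/\|\hat v\|_2$ satisfies
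$$G_n^\pi(F\hat u)\le M\big(n^{-1/4}+2M_0n^{-1}+n^{-1/2}\big).\tag{15}$$

(Step 4: The population criterion) For each $v$, (14), the Glivenko–Cantelli theorem and the strong law give
$$G_n^\pi(Fv)\to G(v):=\int_0^1Q_{v^\top f}\,Q_\pi-\mathbb E[(v^\top f)\,p]\quad\text{almost surely}.$$
All these functions are $M$-Lipschitz in $v$, so the convergence is uniform on the sphere.

By (F2), $G\ge0$, and $G(v)=0$ implies $(v^\top f-v^\top f')(p-p')\ge0$ almost surely. For a unit vector $v$, the first factor is almost surely nonzero by (A1). So $G(v)=0$ implies $\rho(v)=3\,\mathbb E|p-p'|=\rho^*$.

For $x<\rho^*$, the function $G$ is thus bounded below by a positive constant on the compact set $\{v\in\mathbb S^{d-1}:\rho(v)\le x\}$. By (15), with probability tending to one, no minimizer has its direction in this set. This proves consistency. The last assertion follows from continuity of $\rho$ and compactness of the sphere. □

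**Proof of Theorem 4**

*Proof.* Theorem 3 shows that (a) implies (b), and (b) implies (c) and (d). Suppose that (a) is false, and take incomparable $\pi_A,\pi_B\in\Pi$.

For $C\in\{A,B\}$, define a two-level channel by
$$P_C(y=2\mid U):=2\big(Q_{\pi_C}(U)-x_0\big).$$
Then $P(y=1)=2x_0$. For both forms of the attribute, $\mathbb E[T\mid y]=x_0+(y-1)/2$. Hence $p=Q_{\pi_C}(U)$, and the profile is $\pi_C$.

The linear bijection $q\mapsto\big(\mathbb E[q(y)],\,\mathbb E[q(y)T]\big)$ sends the point of a test $\varphi$ to $\big(\mathbb E\varphi(U),\,\mathbb E[\varphi(U)p]\big)$. It therefore maps $\mathcal Z(C)$ onto
$$\Big\{(u,z):0\le u\le1,\ \int_0^uQ_{\pi_C}\le z\le\Lambda_{\pi_C}(u)\Big\},$$
and it maps the ROC curve onto the graph of $\Lambda_{\pi_C}$. With (F1), this also shows that chains correspond to nested ROC curves.

By (F1), there is $u\in(0,1)$ with $\Lambda_{\pi_A}(u)<\Lambda_{\pi_B}(u)$. The law $\pi_B$ is not a point mass, since the point mass at $1/2$ is comparable with every profile. Hence
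$$\int_0^uQ_{\pi_B}<\frac u2\le\Lambda_{\pi_A}(u)<\Lambda_{\pi_B}(u).$$
The two boundary curves are continuous, so $r_A(1-u)\in\operatorname{int}\mathcal Z(B)$. Exchanging $A$ and $B$ gives the other half of (4), so the channels cross. Theorem 1, applied to each form of the attribute, shows that (c) and (d) are both false. □
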